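# A short correctness proof for the betweenness model of the T-row facility layout problem

Claude

*Autonomous unpublished manuscript*

The T-Row Facility Layout Problem (TRFLP) asks for a non-overlapping placement of one-dimensional departments along a T such that the weighted sum of their center-to-center distances is minimal. Dahlbeck gave a mixed-integer linear programming model for the subproblem in which a prescribed department is centered at the junction of the T. His correctness proof combines a result from multiprocessor scheduling with two nested case distinctions on triples of departments.

In this note we replace these three ingredients by one parity argument, which yields the transitivity of the orderings and the values of the betweenness variables at the same time. The proof is self-contained and treats the original model with its original integrality conditions, for positive lengths, non-negative weights and any non-negative path width.

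**Key words.** Facilities planning and design; Mixed-Integer Linear Programming; Betweenness Variables

## 1 Introduction

An instance of the TRFLP [5] consists of departments $[n]=\{1,\dots,n\}$ with lengths $\ell_i>0$, weights $w_{ij}=w_{ji}\ge 0$, and a path width $\omega\ge0$. Row 1 is a horizontal line with a distinguished position $p_M$, the *junction*. Row 2 is a vertical half-line whose upper border is joined to the junction by a path of length $\omega$.

A *layout* assigns to each department $i$ a row $r_i\in\{1,2\}$ and a center position $p_i$. Positions in row 2 are measured from its upper border, so $p_i\ge\ell_i/2$ if $r_i=2$. Two departments in the same row must satisfy $|p_i-p_j|\ge(\ell_i+\ell_j)/2$. The *cost* of the layout is $\sum_{i<j}w_{ij}d_{ij}$, where

$$
d_{ij}=d_{ji}=\begin{cases}|p_i-p_j|, & r_i=r_j,\\ |p_i-p_M|+\omega+p_j, & r_i=1,\ r_j=2.\end{cases}
$$

Thus $d_{ij}$ is the length of the *route* along the T between the centers of $i$ and $j$.

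For $s\in[n]$, the $s$-TRFLP is the problem of minimizing the cost subject to $r_s=1$ and $p_s=p_M$. (In [5], $s$ and $\omega$ are written $s_M$ and $w^T_{path}$.) From now on, all layouts satisfy these two conditions. The remaining departments $N:=[n]\setminus\{s\}$ then form three *branches*: $B_1$ to the left of $s$, $B_2$ to the right of $s$, and $B_3$ in row 2. A layout is *space-free* if $B_1$ and $B_2$ are packed without gaps against $s$, and $B_3$ is packed without gaps against the border of row 2.

**Example 1.** Let $n=s=5$ and $\omega=1$, and let all lengths be 2. Consider the space-free layout with $1,5,2,3$ from left to right in row 1 and with $4$ in row 2. The route from 3 to 4 covers half of 3, all of 2, half of 5, the path and half of 4, so $d_{34}=6$. In particular, 2 lies between 3 and 4 although these are in different rows. The departments $1,2,4$ occupy three different branches, and none of them lies between the other two.

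### 1.1 Literature Review

Amaral [1] formulated the single-row problem in terms of betweenness variables. Fischer, Fischer and Hungerländer [7] use such variables for several rows with a fixed row assignment. Anjos, Kennings and Vannelli [2] express single-row betweenness by products of $\pm1$ ordering variables and enforce transitivity by one quadratic equation per triple. A recent account of both single-row models is given in [3].

The TRFLP and betweenness variables that extend across rows are due to Dahlbeck [5]. He reduces the TRFLP to the $n$ problems $s$-TRFLP, and his main theorem [5, Theorem 3] states that the model in Section 3.1 below is correct for the $s$-TRFLP. We are not aware of a proof other than his. It first derives the inequalities of a scheduling model of Coll, Ribeiro and de Souza [4], treating four cases for transitivity, and invokes [4] to obtain an ordering of each row. Five further cases then determine the extended betweenness variables.

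Two observations that we use already occur within those cases. The first is that a department lies between two others if it separates exactly one of them from a reference department. The second is that inequalities (19) and (21) below exclude cyclic orders. For a single branch, the equation $\sigma=1$ in Section 2 is the three-cycle equation of [2] in 0/1 form. We also use the standard description of a path in a rooted tree as the symmetric difference of two paths to the root, familiar from the theory of tree metrics, see, e.g., [6].

### 1.2 Our Contribution

We give a shorter proof of [5, Theorem 3] that relies on no result from [4] or [5]. The idea is to order each branch outwards from the junction, instead of ordering each row from one end. This order is given by a sum of two variables of the model, and in terms of it the constraints on triples no longer refer to rows. A parity argument then settles all triples at once (Proposition 1). The other constraints involve at most two departments of $N$ and can be evaluated directly.

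The proof also covers the feasibility of every layout and the existence of an optimal space-free layout. The latter is stated without proof in [5].

## 2 Betweenness on Several Branches

In this section, $N$ is any finite set, partitioned into any number of branches. We read $a_{ij}=1$ as "$i$ precedes $j$".

**Proposition 1.** *Let $a_{ij}\in\{0,1\}$, for distinct $i,j\in N$, be such that $a_{ij}+a_{ji}$ is 1 if $i$ and $j$ share a branch and 0 otherwise. Real numbers $x_{ikj}=x_{jki}$ satisfy*

$$
|a_{ki}-a_{kj}|\le x_{ikj}\le a_{ki}+a_{kj},\qquad x_{ikj}+x_{jik}+x_{ijk}\le1 \tag{A}
$$

*for all distinct $i,j,k\in N$ if and only if $a$ orders each branch linearly and $x_{ikj}=|a_{ki}-a_{kj}|$ for all distinct $i,j,k\in N$.*

*Proof.* Fix three elements $i,j,k$. If they lie in three different branches, their six $a$-values are zero, and (A) says precisely that their three $x$-values are zero.

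Otherwise, either one or three of their pairs share a branch, so the six $a$-values have an odd sum. Since $|\alpha-\beta|\equiv\alpha+\beta \pmod 2$ for integers $\alpha,\beta$, the sum of the three lower bounds,

$$
\sigma:=|a_{ki}-a_{kj}|+|a_{ij}-a_{ik}|+|a_{ji}-a_{jk}|,
$$

is odd as well. Hence (A) holds on this triple if and only if $\sigma=1$ and each $x$-value equals its lower bound. The only other possible value is $\sigma=3$. It occurs exactly when each of the three elements precedes one of the others but not both, that is, when they form a directed cycle. Finally, $a$ orders each branch linearly if and only if there is no such cycle. □

## 3 The T-Row Facility Layout Problem

### 3.1 The MILP model for the $s$-TRFLP

Let $u:=n+1$ and $v:=n+2$ be dummy departments of length zero. We regard $u$ as the leftmost department of row 1 and $v$ as the uppermost department of row 2. The *incidence vector* of a layout is the following 0/1 vector, in which $x_{ikj}$ and $x_{jki}$ denote the same entry.

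- For $i\in[n]$, $y_i=1$ if and only if $i$ is in row 1.
- For distinct $i,j\in[n]$, $z_{ij}=1$ if and only if $i$ and $j$ share a row and $i$ is to the left of or above $j$.
- For distinct $i,j,k\in N$, $x_{ikj}=1$ if and only if the route from $i$ to $j$ passes through $k$.
- If exactly one of the distinct indices $i,j,k$ belongs to $\{s,u,v\}$, then $x_{ikj}=1$ if and only if all three share a row and $k$ lies between $i$ and $j$.

The model has one variable for each entry.¹ The variables $y_i$, $z_{is}$, and $z_{ij}$ with $i,j\in N$, $i<j$, are binary. All other variables are continuous with range $[0,1]$. We keep the constraint numbers of [5]. For all distinct $i,j,k\in N$ and $t\in\{s,u\}$, the constraints are

$$
\begin{aligned}
y_s&=1, &&(7)\\
z_{is}+z_{si}&=y_i, &&(8)\\
x_{itj}+x_{tij}+x_{tji}&\le y_i, &&(9)\\
x_{vij}+x_{vji}&\le 1-y_i, &&(10)\\
x_{itj}+x_{tij}+x_{tji}&\ge y_i+y_j-1, &&(11)\\
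x_{vij}+x_{vji}&\ge 1-y_i-y_j, &&(12)\\
x_{isj}&\ge z_{is}+z_{sj}-1, &&(13)\\
x_{sij}&\ge z_{si}+z_{ij}-1, &&(14)\\
x_{sij}&\ge z_{ji}+z_{is}-1, &&(15)\\
x_{uij}+x_{vij}&=z_{ij}, &&(16)\\
x_{isj}+x_{sij}+x_{sji}&=x_{uij}+x_{uji}, &&(17)\\
x_{iuj}+x_{ivj}&=0, &&(18)\\
x_{ikj}&\ge (x_{ski}+x_{vki})-(x_{skj}+x_{vkj}), &&(19)\\
x_{ikj}&\le (x_{ski}+x_{vki})+(x_{skj}+x_{vkj}), &&(20)\\
x_{ikj}+x_{jik}+x_{ijk}&\le1. &&(21)
\end{aligned}
$$

The objective is to minimize $\sum_{i,j\in[n],\,i<j}w_{ij}D_{ij}$, where, for distinct $i,j\in N$,

$$
\begin{aligned}
D_{ij}&:=\frac{\ell_i+\ell_j}{2}+\Big(\frac{\ell_s}{2}+\omega\Big)(1-z_{ij}-z_{ji})+\sum_{k\in[n]\setminus\{i,j\}}\ell_kx_{ikj},\\
D_{is}=D_{si}&:=\frac{\ell_i}{2}+\frac{\ell_s}{2}\,y_i+\omega(1-y_i)+\sum_{k\in N\setminus\{i\}}\ell_k(x_{ski}+x_{vki}).
\end{aligned}
$$

This is the objective of [5, Theorem 3], where the constant terms are collected in $W_{s_M}$.

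¹ In [5], variables $x$ with two or three indices in $\{s,u,v\}$ are declared as well. They do not occur in the objective. Apart from their bounds, they occur only in instances of (18) that set some of them to zero. They therefore do not interact with the rest of the model, and we omit them.

### 3.2 Correctness of the model

**Theorem 2** ([5, Theorem 3]). *Let $s\in[n]$, $\ell_i>0$, $w_{ij}\ge0$ and $\omega\ge0$. The program in Section 3.1 is a MILP model for the $s$-TRFLP. More precisely:*

*a) The incidence vector of every layout is feasible. Its objective value is at most the cost of the layout, with equality if the layout is space-free.*

*b) Every feasible solution is the incidence vector of a space-free layout.*

*In particular, the two problems have the same optimal value, and every optimal solution of the model describes an optimal layout.*

*Proof.* Put

$$a_{ki}:=x_{ski}+x_{vki}\qquad\text{for distinct }k,i\in N.$$

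Then (19), taken for both orders of $i$ and $j$, together with (20) and (21), is exactly the system (A).

a) In a layout, $a_{ki}=1$ means that $k$ lies on the route from $i$ to the junction. So $a$ orders each branch outwards and vanishes between different branches. The route from $i$ to $j$ passes through $k$ if and only if exactly one of the routes from $i$ and from $j$ to the junction does. Hence

$$
x_{ikj}=|a_{ki}-a_{kj}|\qquad\text{for distinct }i,j,k\in N, \tag{B}
$$

and Proposition 1 gives (19)–(21).

Constraints (7), (8), (16) and (18) hold by definition. Each sum of $x$-variables in (9)–(12) and (17) equals 1 if both $i$ and $j$ are in the row concerned, and 0 otherwise, so these constraints hold too. Constraints (13)–(15) say that a department with one department to its left and another to its right lies between them.

The terms of $D_{ij}$ and $D_{is}$ are the lengths of the half departments, the whole departments and the path covered by the respective route. The rest of the route is free space. Thus $D\le d$ for every pair, with equality in a space-free layout. As the weights are non-negative, a) follows.

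b) Let $(x,y,z)$ be feasible. By (8), for each $i\in N$ one of the numbers $z_{is}$, $z_{si}$, $1-y_i$ is 1 and the other two are 0. We put $i$ into $B_1$, $B_2$ or $B_3$ accordingly.

Fix distinct $i,j\in N$. By (18), $x_{iuj}=x_{ivj}=0$. Since $y$ is binary, (9)–(12) for both orders of $i$ and $j$ give

$$
x_{isj}+x_{sij}+x_{sji}=x_{uij}+x_{uji}=y_iy_j,\qquad x_{vij}+x_{vji}=(1-y_i)(1-y_j). \tag{C}
$$

If $y_i\ne y_j$, all these $x$-variables vanish, and by (16) so do $z_{ij}$ and $z_{ji}$.

If $y_i=y_j$, then (16) and (C) give $z_{ij}+z_{ji}=1$. One of the two summands is binary, so we may name the pair such that $z_{ij}=1$ and $z_{ji}=0$. Then (16) gives $x_{uji}=x_{vji}=0$, and (C) gives $x_{uij}=y_i$ and $x_{vij}=1-y_i$. Moreover, (13), (14), and (15) with $i$ and $j$ exchanged yield

$$
x_{isj}=1\ \text{ if } i\in B_1,\ j\in B_2,\qquad x_{sij}=1\ \text{ if } i\in B_2,\qquad x_{sji}=1\ \text{ if } j\in B_1.
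$$

By (C), this rules out $i\in B_2$, $j\in B_1$, and it determines all remaining variables of the pair. The nonzero ones are as follows.

| Branches | Variables equal to 1 | Consequence for $a$ |
|---|---|---|
| $i,j\in B_1$ | $z_{ij},\ x_{uij},\ x_{sji}$ | $a_{ji}=1,\ a_{ij}=0$ |
| $i,j\in B_2$ | $z_{ij},\ x_{uij},\ x_{sij}$ | $a_{ij}=1,\ a_{ji}=0$ |
| $i,j\in B_3$ | $z_{ij},\ x_{vij}$ | $a_{ij}=1,\ a_{ji}=0$ |
| $i\in B_1,\ j\in B_2$ | $z_{ij},\ x_{uij},\ x_{isj}$ | $a_{ij}=a_{ji}=0$ |
| exactly one in $B_3$ | none | $a_{ij}=a_{ji}=0$ |

The last column is the hypothesis of Proposition 1. Therefore $a$ orders each branch linearly, and (B) holds for our solution.

Center $s$ at the junction and pack each branch outwards in the order $a$, without gaps. The incidence vector of this layout has the given values $y_i$, $z_{is}$, $z_{si}$ by (7) and the choice of the branches. On each pair it takes the values in the table. On each triple in $N$ it is determined from $a$ by (B), as shown in a). Hence it equals $(x,y,z)$. □

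**Remark 1.** Part b) does not use (17). These equations can therefore be deleted without changing the set of mixed-integer feasible solutions.

## 4 Conclusion and Future Work

We proved the correctness of Dahlbeck's model for the $s$-TRFLP by ordering the departments outwards from the junction. The constraints on pairs decide, for any two departments of a branch, which one comes first. The constraints on triples then force these decisions to be transitive and fix every extended betweenness variable, both by the same parity argument.

Proposition 1 does not depend on the number of branches. It can thus serve as the step on triples for the X-shaped layouts and the layouts with four or five bays proposed in [5]. Choosing constraints on pairs for these problems, and testing the resulting models computationally, is left open here.

## References

[1] André R. S. Amaral. A new lower bound for the single row facility layout problem. *Discrete Applied Mathematics*, 157(1):183–190, 2009.

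[2] Miguel F. Anjos, Andrew Kennings, and Anthony Vannelli. A semidefinite optimization approach for the single-row layout problem with unequal dimensions. *Discrete Optimization*, 2(2):113–122, 2005.

[3] Christof Brandstetter, Elisabeth Gaar, and Markus Sinnl. An semidefinite programming-based ε-constraint method for the bi-objective single-row facility layout problem. arXiv:2607.00611, 2026.

[4] Pablo E. Coll, Celso C. Ribeiro, and Cid C. de Souza. Multiprocessor scheduling under precedence constraints: Polyhedral results. *Discrete Applied Mathematics*, 154(5):770–801, 2006.

[5] Mirko Dahlbeck. A mixed-integer linear programming approach for the T-row and the multi-bay facility layout problem. *European Journal of Operational Research*, 2021, doi:10.1016/j.ejor.2021.02.044. Our numbering and our description of the proof refer to the preprint version.

[6] Michel M. Deza and Monique Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

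[7] Anja Fischer, Frank Fischer, and Philipp Hungerländer. New exact approaches to row layout problems. *Mathematical Programming Computation*, 11(4):703–754, 2019.
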